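# Failure of Long-Run Equality under Fairness Regulations when Institutions Plan Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator may fine an institution for selecting two social groups at different rates. Montaseri and Gohari showed that if qualifications move one level at a time and selection helps, then equality is the only stationary state under any such fine. They conjectured that the population always converges to it. Their institution is myopic, and we ask what survives when it maximizes discounted profit. We prove that their uniqueness theorem holds for every discount factor, and that the conjectured convergence fails for every positive one. In an explicit four-level example, an arbitrarily small initial gap prevents equality. A five-level construction gives the largest possible failure: from some time on, almost all of one group and almost none of the other is at the lowest level. The conjecture for an exactly myopic institution is not settled here.

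## 1 Introduction

Decisions about jobs, loans and admissions change the people who receive them. A fairness regulation must therefore be judged partly by the population it eventually produces. Rules that equalize selection rates today can preserve differences in qualification, so it is useful to know when this cannot happen.

Montaseri and Gohari (2024) proposed a natural condition. In their model, an institution pays a penalty for departing from demographic parity. They assume that qualifications change gradually and that selection improves an individual's prospects. Their Theorem 6 shows that there is then a single stationary state, in which the groups are identical. In their Section 5.1, they conjecture from simulations that the gap between the groups always vanishes.

Both statements concern an institution that ignores the future. Yet an employer who knows that hiring improves a worker has a reason to plan ahead. We give the institution a discount factor $\gamma\in(0,1)$ and leave the rest of the model unchanged.

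First, we show that equality remains the only stationary state (Theorem 1). Next, we give a four-level example in which the groups do not equalize (Theorem 2). In that example, they do equalize if either the penalty or the planning is removed. Finally, we determine how large the lasting gap can be. For every $\gamma$, with a linear penalty and any unequal group sizes, the total variation distance between the groups can stay arbitrarily close to one forever, with the same group always at the bottom (Theorem 3). For arbitrary group sizes and any positive penalty, it can be close to one at almost all times (Theorem 4).

## 2 Problem Formulation

The population consists of groups $A$ and $B$, with positive shares $p_A$ and $p_B$. At time $t$, an individual has a group $C$ and a qualification $Y_t$, and receives a decision $D_t\in\{0,1\}$. The possible qualifications are nonzero numbers $y_1<\dots<y_n$, and we call their indices *levels*. An individual at level $i$ who receives decision $d$ moves to level $j$ with probability $q(j|i,d)$, whatever her group.

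We write $a_t$ and $b_t$ for the distributions of the two groups over levels, and $z_t=a_t-b_t$. Let
$$\delta_t=\Pr(D_t=1|A)-\Pr(D_t=1|B),\qquad \Delta_t=|\delta_t|.$$
A *plan* is a sequence of policies $p(d_t|c,y_t)$. The institution chooses a plan that maximizes
$$\sum_{t\ge0}\gamma^t\big(\mathbf E[D_tY_t]-\lambda g(\Delta_t)\big).\tag{1}$$
Here $\lambda\ge0$, and $g:[0,\infty)\to[0,\infty)$ is convex and non-decreasing with $g(0)=0$. The penalty is *positive* if $\lambda g(x)>0$ for all $x>0$. The myopic institution maximizes only the current summand at each step, which corresponds to $\gamma=0$.

Let $u_i^d=q(i+1|i,d)$ and $w_i^d=q(i-1|i,d)$, with $u_n^d=w_1^d=0$.

**Definition 1.** The qualifications and transitions form a *ladder* if
$$q(j|i,d)>0\iff|i-j|\le1,\qquad u_i^1\ge u_i^0,\qquad w_i^1\le w_i^0 .$$
A ladder is *lazy* if $q(i|i,d)\ge1/2$ for all $i,d$. It is *regular* if, for $\lambda=0$, the optimal decision at each level is unique.

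The ladder conditions are the hypotheses of Theorem 6 of Montaseri and Gohari. Regularity is the counterpart of their assumption that no qualification is zero. On a regular ladder without a penalty, both groups follow the same irreducible aperiodic chain, so $z_t\to0$. All our examples are lazy, so their behavior does not come from nearly periodic transitions.

### 2.1 A simplification

The penalty acts on each individual like a tax on her selection. For a bounded sequence of taxes $(\tau_t)$, let $V_t(i)$ be the largest expected value of $\sum_{j\ge0}\gamma^jD_{t+j}(Y_{t+j}-\tau_{t+j})$ for one individual at level $i$ at time $t$. For a function $F$ on the levels, put
$$\nabla F(i)=F(i+1)-F(i),\qquad \mathcal DF(i)=(u_i^1-u_i^0)\nabla F(i)+(w_i^0-w_i^1)\nabla F(i-1).$$
Let $T$ be the transition matrix of an unselected individual. The gain from selection, and the Bellman equation, are
$$h_t(i)=y_i-\tau_t+\gamma\,\mathcal DV_{t+1}(i),\qquad V_t=\gamma TV_{t+1}+h_t^+ .\tag{2}$$
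Throughout, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Lemma 1.** *Let $L=\lambda g'_-(1)$. An optimal plan exists, and for every optimal plan there are prices $\mu_t\in[-L,L]$ with the following properties.*

1. *$\mu_t\delta_t\ge\lambda g(\Delta_t)$ for all $t$.*
2. *Let $h_t^A$ and $h_t^B$ be the gains for the taxes $\tau_t^A=\mu_t/p_A$ and $\tau_t^B=-\mu_t/p_B$. The plan selects all members of group $c$ at level $i$ if $h_t^c(i)>0$, and none if $h_t^c(i)<0$.*

Appendix A.1 gives the proof, which is a standard duality argument.

### 2.2 Related Work

The delayed effects of parity requirements were studied by Coate and Loury (1993), Liu et al. (2018), Mozannar et al. (2019), Zhang et al. (2020), and Raab and Liu (2021). The closest earlier example is in Theorem 3 of Montaseri and Gohari. There, selection harms some individuals, and the population converges to an unequal stationary state. In our examples, selection never harms anyone and no unequal stationary state exists.

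Planning under fairness constraints appears in Wen et al. (2021), and Deng et al. (2022) impose parity at every step. Rateike et al. (2024) and Jabbari and Wang (2026) design policies that lead to fair long-run outcomes. We ask instead where the institution's own optimal plan takes the population.

Our methods have precedents in other fields. The tax in Lemma 1 follows Whittle (1988). The proof of Theorem 1 includes an indexability argument of the marginal-work type developed by Niño-Mora (2001). Weber and Weiss (1990) and Gast et al. (2020) found cycles under Whittle's index heuristic. Cycles along exactly optimal discounted paths are known in growth theory (Benhabib and Nishimura, 1979; Boldrin and Montrucchio, 1986). Oscillation caused by negative feedback through several stages goes back at least to Goodwin (1965), and the sign argument for Theorem 2 is modeled on Mallet-Paret and Smith (1990). What we add is that this mechanism arises within the restrictive class of ladders, and that it can separate the groups permanently.

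## 3 Stationary States

**Definition 2.** A distribution and a policy for each group form a *stationary state* if each distribution is invariant under its policy, and repeating these policies forever is optimal from these distributions.

**Theorem 1.** *On a regular ladder, for every $\gamma\in(0,1)$, every penalty and all group sizes, there is exactly one stationary state. In it, both groups receive the policy that is optimal for $\lambda=0$, and they have the same distribution.*

The proof is in Appendix A.3. The myopic argument does not carry over, because it uses policies that select everyone above a threshold. An institution that plans ahead may invest in a low level and reject a higher one, so moving people up could conceivably reduce their selection rate. We show that this never happens at a level where the institution is indifferent.

## 4 Dynamics of the Population

### 4.1 An explicit example

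**Example 1.** Let $p_A=p_B=1/2$, $g(x)=x$ and $\lambda=1/2$. The qualifications are $-4,-3,-2$ and $y_4>0$. Every individual moves to each adjacent level with probability $r$, with one exception: a selected individual at level 1 moves up with probability $116r$. One admissible choice is
$$\gamma=50/51,\qquad r=1/250,\qquad y_4=10 .$$
For a general $\gamma\in(0,1)$, take $0<r\le\min\{\frac1{250},\frac{1-\gamma}{5\gamma}\}$, put
$$\nu=2+\frac{1-\gamma}{\gamma r}\ge7,\qquad \omega=\frac{115}{\nu^3-2\nu}\le\frac{115}{329}<0.35,$$
and choose $y_4$ with $3.4\le\omega y_4\le3.6$.

**Theorem 2.** *Example 1 is a lazy regular ladder. Suppose that $a_0\ne b_0$ and that one of them stochastically dominates the other. Then every optimal plan satisfies*
$$\limsup_{t\to\infty}\big|\Pr(Y_t>0|A)-\Pr(Y_t>0|B)\big|\ge\frac1{349},\qquad\limsup_{t\to\infty}\Delta_t>0 .$$

The proof is in Appendix A.4. The first bound does not depend on the size of the initial gap.

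For a myopic institution, this penalty has no effect. Removing a unit of disparity costs at least $1$ and saves $1/2$, so only level 4 is selected and the groups equalize.

For an institution that plans ahead, selection at level 1 almost pays for itself. It becomes the cheapest way to reduce the fine, so the institution selects level-1 members of whichever group is behind at level 4. These individuals reach the top only after a delay. The correction overshoots, and the other group falls behind.

### 4.2 Size of the lasting gap

One might hope that such oscillations are small, or that they treat the groups equally on average. The next theorem rules out both. We consider initial states with
$$\big|\Pr(Y_0>0|A)-\Pr(Y_0>0|B)\big|\ge\varepsilon.\tag{3}$$

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is $\theta\in(0,1)$ with the following property. Let $\gamma\in(0,1)$, let the penalty be positive, and suppose that*
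$$\frac{p_B}{p_A}<\frac{g(\theta)}{\theta\,g'_-(1)}.\tag{4}$$
*Then there is a lazy regular ladder with five levels, with lowest qualification $y_{\min}$, on which the following holds. If the initial state satisfies (3) and each group has mass at least $\varepsilon$ above $y_{\min}$, then every optimal plan satisfies*
$$\Pr(Y_t=y_{\min}|A)\ge1-\varepsilon,\qquad\Pr(Y_t=y_{\min}|B)\le\varepsilon\qquad\text{for all large }t.$$

For $g(x)=x$, condition (4) says only that $p_B<p_A$. Either group may be ahead at the start. The total variation distance is eventually at least $1-2\varepsilon$, and its lower limit for the time-averaged distributions obeys the same bound. By Theorem 1, the only stationary state of the same system is equality.

The construction keeps the upper four levels oscillating, so each group is subsidized again and again. By Lemma 1, the subsidy per person is $|\mu_t|/p_c$, which is larger for the smaller group. We add a lowest level whose cost of selection lies between the two subsidies. Only group $B$ is ever selected there.

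Without the added level, the condition on group sizes can be dropped.

**Theorem 4.** *Let $\varepsilon\in(0,1/2)$ and $\gamma\in(0,1)$, and take any positive penalty and any group sizes. There is a lazy regular ladder with four levels on which every optimal plan from a state satisfying (3) has the following property. Let $\mathcal T_c$ be the set of times at which group $c$ has mass at least $1-\varepsilon$ at the lowest level and the other group has mass at most $\varepsilon$ there. Then $\mathcal T_A\cup\mathcal T_B$ has lower density at least $1-\varepsilon$, and each of $\mathcal T_A,\mathcal T_B$ has lower density at least $1/5$.*

Both theorems are proved in Appendix A.5.

**Remark 1.** These are worst-case constructions. The ladders depend on $\gamma$ and on the penalty, and they use widely separated transition probabilities and a rare, very valuable top level. In Theorem 3, both groups would end up mostly at the lowest level without the penalty. The penalty creates the gap by lifting only one of them.

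## 5 Conclusion

Gradual change and beneficial selection make equality the only stationary state, however much the institution values the future. For any positive discount factor, however, these conditions give no bound below one on the lasting total variation distance between the groups. A regulator who examines only stationary states can therefore miss a permanent separation. Any proof of the conjecture of Montaseri and Gohari must use the institution's myopia, since uniqueness of the stationary state and the ladder structure do not suffice.

## References

- J. Benhabib and K. Nishimura (1979). The Hopf bifurcation and the existence and stability of closed orbits in multisector models of optimal economic growth. *J. Econ. Theory* 21.
- M. Boldrin and L. Montrucchio (1986). On the indeterminacy of capital accumulation paths. *J. Econ. Theory* 40.
- S. Coate and G. Loury (1993). Will affirmative-action policies eliminate negative stereotypes? *Amer. Econ. Rev.* 83.
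- Z. Deng et al. (2022). Reinforcement learning with stepwise fairness constraints. arXiv:2211.03994.
- N. Gast, B. Gaujal and C. Yan (2020). Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.
- B. Goodwin (1965). Oscillatory behavior in enzymatic control processes. *Adv. Enzyme Regul.* 3.
- S. Jabbari and C. Wang (2026). Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227.
- L. Liu, S. Dean, E. Rolf, M. Simchowitz and M. Hardt (2018). Delayed impact of fair machine learning. *ICML*.
- J. Mallet-Paret and H. Smith (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations* 2.
- H. Montaseri and A. Gohari (2024). Impact of fairness regulations on institutions' policies and population qualifications. arXiv:2404.04534.
- H. Mozannar, M. Ohannessian and N. Srebro (2019). From fair decision making to social equality. arXiv:1812.02952.
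- J. Niño-Mora (2001). Restless bandits, partial conservation laws and indexability. *Adv. Appl. Probab.* 33.
- R. Raab and Y. Liu (2021). Unintended selection: persistent qualification rate disparities and interventions. *NeurIPS*.
- M. Rateike, I. Valera and P. Forré (2024). Designing long-term group fair policies in dynamical systems. arXiv:2311.12447.
- M. Sion (1958). On general minimax theorems. *Pacific J. Math.* 8.
- R. Weber and G. Weiss (1990). On an index policy for restless bandits. *J. Appl. Probab.* 27.
- M. Wen, O. Bastani and U. Topcu (2021). Algorithms for fairness in sequential decision making. arXiv:1901.08568.
- P. Whittle (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A.
- X. Zhang et al. (2020). How do fair decisions fare in long-term qualification? arXiv:2010.11300.

## Appendix A

### A.1 Proof of Lemma 1

Identify a plan with the numbers $m_t^c(i,d)=\Pr(Y_t=y_i,D_t=d\,|\,C=c)$. The constraints on them are linear, and they form a convex set that is compact in the product topology.

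Put $\phi(x)=\lambda g(|x|)$ and $\phi^*(\mu)=\max_{|x|\le1}(\mu x-\phi(x))\ge0$. On $[-1,1]$, the function $\phi$ is convex and $L$-Lipschitz, so $\phi(x)=\max_{|\mu|\le L}(\mu x-\phi^*(\mu))$. Thus (1) is the minimum over $\mu\in[-L,L]^{\mathbb N}$ of
$$\mathcal L(m,\mu)=\sum_t\gamma^t\big(\mathbf E[D_tY_t]-\mu_t\delta_t+\phi^*(\mu_t)\big).$$
A continuous concave-convex function on a product of compact convex sets has a saddle point (Sion, 1958). Hence an optimal plan exists, and every optimal plan forms a saddle point with some $\mu$.

Minimality in $\mu_t$ gives $\mu_t\delta_t=\phi(\delta_t)+\phi^*(\mu_t)$, which proves part 1. Maximality in $m$ says that the plan maximizes $\sum_t\gamma^t\mathbf E[D_t(Y_t-\tau_t^c)|C=c]$ for each group separately. By (2), this sum equals the group's initial mean of $V_0^c$ minus
$$\sum_t\gamma^t\sum_i\big(m_t^c(i,0)\,h_t^c(i)^++m_t^c(i,1)\,h_t^c(i)^-\big).$$
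This loss can be made zero, so it is zero. This proves part 2. ∎

### A.2 A useful lemma

For a constant tax we drop the time index. A stationary policy is a vector $\pi\in[0,1]^n$ of selection probabilities, and $T_\pi$ denotes its transition matrix.

**Lemma 2.** *On a ladder with a constant tax $\tau<y_n$, the function $V$ is positive and strictly increasing. Moreover, let $\pi$ be optimal, let $h(i)=0$, and let $F$ satisfy $(T_\pi-I)F+\pi\ge0$. Then $1+\mathcal DF(i)>0$.*

*Proof.* Selecting only the top level earns a positive amount, so $V>0$. The Bellman equation can be written as
$$(1-\gamma)V(j)=\max_d\big\{d(y_j-\tau)+\gamma u_j^d\nabla V(j)-\gamma w_j^d\nabla V(j-1)\big\}.$$
If $V$ is not strictly increasing, take a maximal run $V(j)\ge\dots\ge V(l)$ with $j<l$. Then $j$ is a local maximum and $l$ is a local minimum, so
$$(y_l-\tau)^+\le(1-\gamma)V(l)\le(1-\gamma)V(j)\le(y_j-\tau)^+ .$$
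The last term is positive because $V>0$. This contradicts $y_j<y_l$.

If the decision at level $i$ does not affect transitions, then $\mathcal DF(i)=0$ and we are done. Otherwise, $h(i)=0$ gives $\tau-y_i=\gamma\mathcal DV(i)>0$.

Let $m$ be the stationary distribution of $T_\pi$, and let $\varphi_l=m(l)T_\pi(l,l+1)>0$ for $l<n$. Detailed balance gives, for any function $f$,
$$\sum_{j\le l}m(j)\,[(T_\pi-I)f](j)=\varphi_l\nabla f(l).$$
Apply this to $V$ and then to $F$. For $l\le i$ with $l<n$,
$$\gamma\varphi_l\nabla V(l)=\sum_{j\le l}m(j)\big[(1-\gamma)V(j)+\pi_j(\tau-y_j)\big]>(\tau-y_i)\sum_{j\le l}m(j)\pi_j\ge-(\tau-y_i)\varphi_l\nabla F(l).$$
Divide by $\varphi_l$, and combine the cases $l=i$ and $l=i-1$ with the nonnegative weights in $\mathcal D$. This gives $\gamma\mathcal DV(i)>-(\tau-y_i)\mathcal DF(i)$, which is the claim. ∎

### A.3 Proof of Theorem 1

Let $\pi^0$ be the optimal policy for zero tax. Giving both groups $\pi^0$ and its stationary distribution maximizes utility and incurs no penalty. This is therefore a stationary state. We prove uniqueness in three steps.

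**Step 1: each level has a single critical tax.** We show that there is $\tau_i^*$ such that $h(i)>0$ for $\tau<\tau_i^*$ and $h(i)<0$ for $\tau>\tau_i^*$.

For $\tau\ge y_n$, we have $V=0$ and $h(i)=y_i-\tau$. For $\tau<y_i$, Lemma 2 gives $h(i)>0$. This settles $i=n$, with $\tau_n^*=y_n$.

Let $i<n$. As a function of $\tau$, the vector $V$ is continuous and piecewise affine. On each closed piece, some policy $\pi$ is optimal, and the slope of $V$ is $-Z$, where $Z=\pi+\gamma T_\pi Z\ge0$. The slope of $h(i)$ is then $-1-\mathcal DF(i)$ with $F=\gamma Z$. Also,
$$(T_\pi-I)F+\pi=(1-\gamma)Z\ge0.$$
By Lemma 2, both one-sided derivatives of $h(i)$ are negative at each of its zeros. Hence it has exactly one zero.

**Step 2: a lower tax raises the stationary selection rate.** Let $S(\pi)$ be the selection rate of $\pi$ under its stationary distribution. Suppose that $\pi$ and $\pi'$ are both optimal at $\tau_i^*$ and differ only in that $\pi'_i>\pi_i$.

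If $i<n$, take a solution $F$ of the Poisson equation $(T_\pi-I)F+\pi=S(\pi)\mathbf 1$. Multiplying it by the stationary distribution $m'$ of $\pi'$ and using Lemma 2 gives
$$S(\pi')-S(\pi)=m'(i)(\pi'_i-\pi_i)\big(1+\mathcal DF(i)\big)>0 .$$
If $i=n$, no other level is selected, and raising $\pi_n$ cannot lower the stationary mass of level $n$. So again $S(\pi')>S(\pi)$.

Now let $\pi\ne\pi'$ be optimal at taxes $\tau>\tau'$, respectively. By Step 1, we can pass from $\pi$ to $\pi'$ by changes of this kind, taking the levels in decreasing order of $\tau_i^*$. Hence $S(\pi)<S(\pi')$.

**Step 3: a stationary state has a constant price.** Take a stationary state with policies $\pi^A,\pi^B$, and let $\delta=S(\pi^A)-S(\pi^B)$. Consider the sequences $\mu\in[-L,L]^{\mathbb N}$ such that $\mu_t\delta\ge0$ for all $t$, and each $\pi^c$ is optimal for the taxes $\tau^c$ from every level and time.

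This set is nonempty by Lemma 1, because both distributions have full support. It is defined by continuous linear inequalities, so it is convex and compact. It is also closed under time shifts. The averages of the first $j$ shifts of any member have a limit point as $j\to\infty$, and that limit point is a constant sequence $\mu$.

If $\mu=0$, regularity gives $\pi^A=\pi^B=\pi^0$. If $\mu>0$, then $\tau^A>0>\tau^B$ and $\delta\ge0$. Step 2 forces $\pi^A=\pi^B$, and Step 1 gives $\pi^A\le\pi^0\le\pi^B$. The case $\mu<0$ is symmetric. ∎

### A.4 Proof of Theorem 2

From now on, $\sigma_t^c(i)=\Pr(Y_t=y_i,D_t=1|C=c)$, and $e_t^c=\sum_{i<4}\sigma_t^c(i)$ is the mass selected below the top. In a lazy ladder, $u_i^d+w_{i+1}^d\le1$, so each kernel $q(\cdot|\cdot,d)$ is stochastically monotone.

**The optimal decisions.** The example is lazy because $116r<1/2$. All taxes lie in $[-1,1]$, and $h_t(i)=y_i-\tau_t$ for $i\ge2$. So level 4 is always selected, and levels 2 and 3 never are. Iterating (2) gives
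$$h_t(1)=-4-\tau_t+\sum_{j\ge1}\omega_j(y_4-\tau_{t+j})-\sum_{j\ge1}\psi_j\,h_{t+j}(1)^+,\tag{5}$$
where
$$\omega_j=115r\gamma^j\big(T^{j-1}(2,4)-T^{j-1}(1,4)\big),\qquad\psi_j=115r\gamma^j\big(T^{j-1}(1,1)-T^{j-1}(2,1)\big).$$
These coefficients are nonnegative by monotonicity.

Let $G=(I-\gamma T)^{-1}\mathbf 1_{\{4\}}$. With $\nabla G(0)=\nabla G(4)=0$, its differences satisfy
$$\nu\nabla G(i)-\nabla G(i-1)-\nabla G(i+1)=\frac{\mathbf 1[i=3]}{\gamma r},\qquad i=1,2,3 .$$
Hence $(\nu^3-2\nu)\nabla G(1)=1/(\gamma r)$, and $\sum_j\omega_j=115r\gamma\nabla G(1)=\omega$.

Now (5) gives $h_t(1)\le-0.4+0.35-\tau_t<-\tau_t$. So the ladder is regular, and a group is selected below the top only when its tax is negative. If $e_t^B>0$, then $\mu_t>0$, so $e_t^A=0$ and $0\le\delta_t=z_t(4)-e_t^B$. Together with the symmetric case, this gives
$$e_t^B\le z_t(4)^+,\qquad e_t^A\le z_t(4)^- .\tag{6}$$

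**The gap.** Let $X_t$ be the column vector with entries $\sum_{i\ge j}z_t(i)$ for $j=2,3,4$, and let
$$M(K)=(1-2r)I+r\begin{pmatrix}0&1&-K\\1&0&1\\0&1&0\end{pmatrix}.$$
Since $\delta_t=z_t(4)+e_t^A-e_t^B$, the transition rule gives
$$X_{t+1}=M(0)X_t+115r(e_t^A-e_t^B)(1,0,0)^\top=M(115)X_t+115r\delta_t(1,0,0)^\top.\tag{7}$$
By (6), we also have $X_{t+1}=M(K_t)X_t$ for some $K_t\in[0,115]$.

Let $\mathcal K$ consist of zero and the vectors with strict sign pattern $(+,-,+)$ or $(-,+,-)$. The hypothesis gives $X_0\notin\mathcal K$. With $\Sigma=\operatorname{diag}(1,-1,1)$, we have $\Sigma M(K_t)\Sigma=(1-2r)I-rQ$, where $Q$ is nonnegative with row sums at most 116. Since $116r<1-2r$, this matrix has a nonnegative inverse, given by a Neumann series. Thus $X_{t+1}\in\mathcal K$ implies $X_t\in\mathcal K$, and so $X_t\notin\mathcal K$ for all $t$.

The eigenvalues of $M(115)$ are $1-2r+rs$, where $s$ is a root of
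$$s^3-2s+115=(s+5)(s^2-5s+23).$$
One eigenvalue is $1-7r$, with eigenvector $(24,-5,1)^\top\in\mathcal K$. The other two have real part $1+r/2>1$. Every bounded orbit of $M(115)$ therefore lies in $\mathcal K$. By (7),
$$\delta_t\ne0\quad\text{for infinitely many }t.\tag{8}$$

**The lower bounds.** Let $\bar z=\limsup|z_t(4)|$, and suppose that $\bar z<1/349$. Let $\chi_t$ be the tail vector of $a_t$ minus that of the uniform distribution. Then
$$\chi_{t+1}=M(0)\chi_t+115r\,e_t^A(1,0,0)^\top.$$
The matrix $M(0)$ is nonnegative with spectral radius below one, and the top-left entry of $(I-M(0))^{-1}$ is $3/(4r)$. By (6),
$$\liminf a_t(1)\ge\frac{1-345\bar z}{4}>\bar z .$$
The same holds for $b_t(1)$. So for all large $t$, neither group is fully selected at level 1. Then $h_t^c(1)\le0$, and the last sum in (5) vanishes.

If $\delta_t>0$ at such a time, Lemma 1 gives $\tau_t^B=-1$. Then (5) gives $h_t^B(1)\ge-0.6+1-0.35>0$, a contradiction. The case $\delta_t<0$ is symmetric. This contradicts (8), so $\bar z\ge1/349$.

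Finally, $M(115)$ has no eigenvalue on the unit circle. If $\delta_t\to0$, every bounded solution of (7) tends to zero, as one sees by solving the stable part forward and the unstable part backward. This would contradict $\bar z>0$. ∎

### A.5 Proof of Theorems 3 and 4

Number the five levels $0,\dots,4$. For a large integer $N$ and $k\in(0,1/4]$, set
$$\eta=\varepsilon^2/32,\qquad\theta=N^{-5},\qquad r=kN^{-6},\qquad\zeta=rN^{-9}.$$
The transitions below are those of a lazy ladder. Only level 4 will have a positive qualification.

| $i$ | $u_i^0$ | $k_i=u_i^1-u_i^0$ | $w_{i+1}^0=w_{i+1}^1$ |
|---|---|---|---|
| 0 | $\eta\zeta$ | $r/N^3$ | $\zeta$ |
| 1 | $r/N$ | $k$ | $r$ |
| 2 | $r/N^2$ | $0$ | $r/N$ |
| 3 | $r/N^2$ | $0$ | $r/N$ |

We will choose the qualifications so that every optimal plan obeys three rules.

- **(R1)** The inequalities (6) hold, and $\sigma_t^A(0)=0$.
- **(R2)** If $z_t(4)\ge3\theta$, then $\sigma_t^B(1)\ge\min\{b_t(1),\theta\}$. If $z_t(4)\le-3\theta$, then $\sigma_t^A(1)\ge\min\{a_t(1),\theta\}$.
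- **(R3)** If $z_t(4)\ge3\theta$ and $b_t(1)\le\theta$, then $\sigma_t^B(0)\ge\min\{b_t(0),\theta\}$.

Theorem 3 follows from the next two lemmas. Lemma 4 fixes $N$, and hence $\theta$, from $\varepsilon$ alone. Lemma 3 then fixes the remaining parameters.

**Lemma 3.** *Fix a large $N$, a discount factor, a positive penalty and group sizes satisfying (4). There are $k$ and qualifications $y_0<\dots<y_3<0<y_4$ such that the ladder is regular and every optimal plan obeys (R1)–(R3).*

*Proof.* Let $\ell=\lambda g(\theta)/\theta\in(0,L]$. By (4), we can choose $\beta$ with
$$\ell<L/p_A<\beta<\ell/p_B .$$
All taxes are bounded in absolute value by $\bar\tau=L/\min\{p_A,p_B\}$. By Lemma 1 and convexity, $\delta_t\ge\theta$ implies $\mu_t\ge\ell$, and $\delta_t\le-\theta$ implies $\mu_t\le-\ell$.

*The qualifications.* The function $G=(I-\gamma T)^{-1}\mathbf 1_{\{4\}}$ is positive, non-decreasing and at most $1/(1-\gamma)$. Its equation at level 1 reads
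$$(1-\gamma)G(1)+\gamma\zeta\nabla G(0)=\gamma(r/N)\nabla G(1).$$
So $\nabla G(1)>0$ and $\nabla G(0)\le G(1)\le r\nabla G(1)/(1-\gamma)$. For a small $\xi>0$, set
$$y_i=-\beta-(3-i)\xi\quad(i\le3),\qquad y_4=\frac{\beta-\ell/2}{\gamma k\nabla G(1)} .$$
Put $J_i=\gamma y_4\mathcal DG(i)$. Then $J_1=\beta-\ell/2$, $0\le J_0\le k\beta/(1-\gamma)$, and the other $J_i$ vanish. Take $k$ small enough that $J_0<\beta$ and $y_4>\bar\tau$. Level 4 is then always selected.

*The gains.* The function $R_t=V_t-y_4G$ satisfies the Bellman equation with rewards $d(y_i+J_i-\tau_t)-y_4\mathbf 1[i=4]$. At each level, the larger of the two rewards lies in $[-\bar\tau,\bar\tau]$. Hence $|R_t|\le\bar\tau/(1-\gamma)$. Since $h_t(i)=y_i+J_i-\tau_t+\gamma\mathcal DR_{t+1}(i)$, we obtain
$$|h_t(1)+\ell/2+\tau_t|\le\kappa,\qquad|h_t(i)+\beta+\tau_t|\le\kappa\quad(i=0,2,3),\tag{9}$$
where $\kappa=3\xi+k(\beta+2\bar\tau)/(1-\gamma)$. Take $k$ and $\xi$ small enough that
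$$\kappa<\min\{\ell/4,\ \beta-L/p_A,\ \ell/p_B-\beta\}.$$

*The order of selection.* Couple individuals who start at levels 0 and 1, preserving their order. Treat the lower one optimally. Give the upper one the same decisions, except that she is always selected at level 4, where selection does not affect transitions. She earns at least as much at every step. With probability at least $r^3N^{-5}$ she reaches level 4 in three steps, which the lower one cannot do. Hence
$$\nabla V_t(0)\ge\gamma^3r^3N^{-5}(y_4-\bar\tau)>0 .$$
This bound does not depend on $\xi$. Since $h_t(0)-h_t(3)=\gamma k_0\nabla V_{t+1}(0)-3\xi$, we can decrease $\xi$ so that, with (9),
$$h_t(1)>h_t(0)>h_t(3)>h_t(2).\tag{10}$$

*The rules.* By (9), all gains below the top are negative when $\tau_t\ge0$. This gives regularity, and it gives (6) as before. Since $-\tau_t^A\le L/p_A$, group $A$ is never selected at levels 0, 2 or 3. This proves (R1).

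Suppose that $z_t(4)\ge3\theta$. If $\delta_t\ge\theta$, then $-\tau_t^B\ge\ell/p_B$, so (9) shows that $B$ is fully selected at levels 0 and 1. Otherwise $e_t^B=z_t(4)-\delta_t>2\theta$, and by (10) this mass fills level 1 first and level 0 next. Either way, (R3) and the first half of (R2) hold.

Suppose that $z_t(4)\le-3\theta$. If $\delta_t\le-\theta$, then $-\tau_t^A\ge\ell$, so $A$ is fully selected at level 1. Otherwise $\sigma_t^A(1)=e_t^A>2\theta$. This completes (R2). ∎

**Lemma 4.** *If $N$ is large enough in terms of $\varepsilon$, then for every $k\in(0,1/4]$, every initial state allowed in Theorem 3 and every plan obeying (R1)–(R3), we have $a_t(0)\ge1-\varepsilon$ and $b_t(0)\le\varepsilon$ for all large $t$.*

*Proof.* Asymptotic notation refers to $N\to\infty$ with $\varepsilon$ fixed. It is uniform in $k$, the initial state and the plan. The *length* of a stretch of time is $r$ times its number of steps.

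**Step 1: basic estimates.** Let $P_t^A=1-a_t(0)$ and $P_t^B=1-b_t(0)$. By (R1),
$$P_{t+1}^A-P_t^A=\eta\zeta a_t(0)-\zeta a_t(1),\qquad P_{t+1}^B-P_t^B=\eta\zeta b_t(0)+k_0\sigma_t^B(0)-\zeta b_t(1).\tag{11}$$
Each $P_t^c$ changes by at most $2r/N^3$ per step. Also, $P_{t+1}^c\ge(1-\zeta-\eta\zeta)P_t^c+\eta\zeta$, so $P_t^c\ge\eta/2$ for all $t$.

Define $x_t=N^4z_t(4)$ and $v_t=N^2z_t(3)-N^3z_t(4)$. Substituting the transition probabilities gives
$$x_{t+1}-x_t=rv_t,\qquad v_{t+1}-v_t=r\Big[z_t(2)-\Big(\frac2N+\frac1{N^2}\Big)v_t-\frac{x_t}{N^2}\Big].\tag{12}$$

The quantity $U_t=a_t(3)+2a_t(4)$ satisfies $U_{t+1}\le(1-\frac r{2N})U_t+\frac r{N^2}$, and the same holds for $B$. The equation for $z_t(4)$ and (3) give $|z_t(4)|\ge(1-r/N)^t\varepsilon-1/N$. Put $t_0=\lfloor N\log N/(4r)\rfloor$. Then both groups have mass $O(N^{-1/8})$ at levels 3 and 4 for all $t\ge t_0$, while
$$|x_{t_0}|\ge N^4(\varepsilon N^{-1/2}-1/N)\to\infty.\tag{13}$$

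**Step 2: the response at levels 1 and 2.** While $x_t\ge3/N$, rule (R2) gives
$$b_{t+1}(1)\le b_t(1)-k\min\{b_t(1),\theta\}+r .$$
Since $k\theta=Nr$, the mass $b_t(1)$ falls to at most $\theta$ within length $2/N$, and it stays there while $x_t\ge3/N$. While $x_t\ge0$, rule (R1) gives
$$a_{t+1}(2)-a_t(2)=r\big(-a_t(2)+O(1/N)\big).\tag{14}$$
At all other times, (14) holds with $\ge$ in place of equality. The same statements hold with the groups exchanged and the sign of $x_t$ reversed.

**Step 3: the oscillation does not die out.** Define
$$E_t=\tfrac12v_t^2+P_t^Bx_t^++P_t^Ax_t^- .$$
We claim that $\inf_{t\ge t_0}E_t\to\infty$. Suppose not. Then there are $H>0$ and a sequence of trajectories, with $N\to\infty$, each having a first time $t_N\ge t_0$ at which $E_t<H$.

Use the time variable $s=r(t-t_N)$. The pair $(x,v)$ is bounded at $s=0$, and (12) is linear with bounded coefficients and bounded forcing. By Gronwall's inequality, applied in both directions, $(x,v)$ is bounded and equi-Lipschitz on bounded $s$-intervals. With (13), this implies $r(t_N-t_0)\to\infty$.

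By the Arzelà–Ascoli theorem, a subsequence of the interpolated trajectories converges locally uniformly on $\mathbb R$. In the limit, $\dot x=v$, the numbers $P^A,P^B\ge\eta/2$ are constant, and
$$E(0)=H,\qquad E(s)\ge H\quad\text{for }s\le0.\tag{15}$$

Since $E(0)>0$, the function $x$ is nonzero just before $s=0$. The facts used in this step are symmetric in the groups, so assume that it is positive there. Let $\mathcal I$ be the maximal open interval containing those times on which $x>0$. By Steps 1 and 2, on compact subintervals of $\mathcal I$ we have $b(2)\to P^B$, and (14) holds. Hence, for some constant $\alpha$,
$$\dot v=\alpha e^{-s}-P^B,\qquad0\le\alpha e^{-s}\le1\qquad\text{on }\mathcal I .$$
If $\mathcal I$ were unbounded below, then $\alpha=0$ and $x$ would be a downward parabola. Such a function cannot be positive on a half-line. So $\mathcal I$ has a left endpoint $s_0<0$, with $x(s_0)=0$. On $\mathcal I$ we have $\dot E=\alpha e^{-s}\dot x$, and integration by parts gives
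$$E(0)-E(s_0)=\alpha\Big(x(0)+\int_{s_0}^0e^{-s}x(s)\,ds\Big).$$
The bracket is positive, so (15) forces $\alpha=0$ and $E(s_0)=H$.

It follows that $v(s_0)>0$, so $x<0$ just before $s_0$. There, Step 2 gives $a(2)\to P^A>0$. By the lower bound in (14), $a(2)$ decays at most exponentially afterwards, so $\alpha>0$. This contradiction proves the claim.

**Step 4: the groups are almost always apart.** Fix $\Lambda\ge2$. If $t\ge t_0$ and $|x_t|\le1$, then $|v_t|\to\infty$ by Step 3. Divide (12) by this value $v_t$ and apply Gronwall's inequality. At length $s\in[0,\Lambda]$ after $t$, we get $x/v_t=s+o(1)$. So for large $N$, we have $|x|>1$ for all $s\in[1,\Lambda]$. Since $\Lambda$ was arbitrary, this also holds for some sequence $\Lambda_N\to\infty$, which we take to satisfy $\Lambda_N\le N$.

Call a time *positive* if $x>1$ throughout the stretch of length $\sqrt{\Lambda_N}$ that ends at it, and *negative* if $x<-1$ throughout that stretch. One step changes $x$ by at most $2rN^3<1$. So every other time comes within length $\sqrt{\Lambda_N}$ after a time with $|x|\le1$. The times with $|x|\le1$ lie in clusters of length at most 1, whose starting points are at least $\Lambda_N$ apart.

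Split time into windows of $W=\lceil N^2/r\rceil$ steps, and consider a sufficiently late window. Its fractions $f_+$ and $f_-$ of positive and negative times satisfy
$$f_++f_-=1-o(1).\tag{16}$$
Within the window, each $P_t^c$ stays within $O(1/N)$ of its starting value $P^c$. By Steps 1 and 2, at positive times
$$a_t(1)=P^A-o(1),\qquad a_t(2)=o(1),\qquad b_t(1)\le\theta,\qquad b_t(2)=P^B-o(1).\tag{17}$$
At negative times, the same holds with the groups exchanged.

**Step 5: both signs occur often.** Let $\bar a(i)=\limsup_ta_t(i)$. The equations at levels 3 and 4 give
$$\bar a(4)\le\frac{\bar a(3)}N,\qquad\Big(\frac1N+\frac1{N^2}\Big)\bar a(3)\le\frac1{N^2}+\frac{\bar a(4)}N .$$
So $\bar a(3)\le1/N$ and $\bar a(4)\le1/N^2$, and the same holds for $B$. Hence, for large $t$, we have $|N^2z_t(4)|\le2$ and
$$\Phi_t:=N^2\big(z_t(3)+z_t(4)\big)+N^3z_t(4)=O(N).$$
Direct substitution gives $\Phi_{t+1}-\Phi_t=r\big(z_t(2)-N^2z_t(4)\big)$. So over a late window, the averages of $z_t(2)$ and $N^2z_t(4)$ differ by $O(1/N)$.

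By (16) and (17), the first average is $f_-P^A-f_+P^B+o(1)$. The second lies between $-2f_--o(1)$ and $2f_++o(1)$. Using (16) and $P^A,P^B\le1$, we obtain
$$f_+\ge P^A/4-o(1),\qquad f_-\ge P^B/4-o(1).\tag{18}$$

**Step 6: the drift at level 0.** By (11), (17) and (18), the increment of $P^A$ over a late window is at most
$$W\zeta\big(\eta-(P^A)^2/4+o(1)\big).$$
If $P^A\ge\varepsilon/2$, this is at most $-W\zeta\eta/2$. So $P^A$ eventually falls below $\varepsilon/2$. It moves by only $O(1/N)$ within a window, so it then stays below $\varepsilon$.

If $1-P^B\ge\varepsilon/2$ at the start of a late window, then (R3) and (17) give $\sigma_t^B(0)\ge\theta$ at every positive time in it. We have $k_0\theta=N\zeta$ and $f_+\ge\eta/8-o(1)$. By (11), the increment of $P^B$ is at least $W\zeta(Nf_+-1)\ge W\zeta$. So $1-P^B$ also eventually stays below $\varepsilon$. ∎

This completes the proof of Theorem 3.

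*Proof of Theorem 4.* Delete level 0 and the transitions to it. In the proof of Lemma 3, take any $\beta>\bar\tau$, and require $\kappa<\min\{\ell/4,\beta-\bar\tau\}$. The estimates (9) hold as before. They now show that neither group is ever selected at levels 2 or 3, so neither (4) nor (10) is needed. Regularity, (6) and (R2) follow, for both groups, by the argument given there for group $A$.

Steps 1–5 of Lemma 4 do not use (R3), and they apply with $P_t^A=P_t^B=1$. For large $N$, (17) shows that late positive times belong to $\mathcal T_A$ and late negative times belong to $\mathcal T_B$. The density bounds follow from (16) and (18). ∎
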